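# A Conditional Dichotomy for Bid Insertion Beyond Linear Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a unit-demand auction with $n$ items in which every bid is a linear function of item quality. Domaniç, Lam, and Plaxton showed that a maximum weight matching can be updated in $O(\sqrt n\log^2 n)$ time when a bid arrives. We study how far this bidding language can be enlarged. Our lower bounds are conditional. They apply to amortized time, allow polynomial preprocessing, and hold even if an update only reports whether the new bid is matched.

Suppose first that some items are flagged, and that each linear bid may veto the flagged items. Under the Orthogonal Vectors Hypothesis (OVH), this one extra bit rules out update time $O(n^{1-\varepsilon})$ for every $\varepsilon>0$. We then classify all languages in which a bid is an affine function of a fixed piecewise polynomial feature map with rational coefficients and breakpoints. If the image of the map lies in the union of a line and a finite set, we give an $O(\sqrt n\log^2 n)$-time update algorithm. For every other map, OVH rules out time $O(n^{1-\varepsilon})$. Finally, if items have two numerical attributes, then a deterministic update time of $n/\log^{\omega(1)}n$ would imply that NEXP has no polynomial-size formulas. The same holds for maintaining the exact cost of a planar matching under squared Euclidean distances.

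## 1 Introduction

A unit-demand auction is a weighted bipartite graph whose left vertices are bids and whose right vertices are items. The weight of an edge is the offer of a bid on an item, and an efficient allocation is a maximum weight matching (MWM). When a new bid arrives, one search of the Hungarian method [13] restores optimality. Such a search may reassign all $n$ items, so an update time below $n$ calls for an implicit representation of the matching.

Domaniç, Lam, and Plaxton [8] found such a representation for *linear edge weights*, where a bid with intercept $b$ and slope $a$ offers $b+aq$ on an item of quality $q$. They insert a bid in $O(\sqrt n\log^2 n)$ time. Earlier work [9] required the qualities to form one or two arithmetic sequences. The stated motivation of [8] is to find bidding languages that are expressive and still admit fast algorithms. In the present paper we locate, under the Orthogonal Vectors Hypothesis (OVH), the point at which truly sublinear insertion ends.

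Our first result concerns a very small extension. Suppose that some hotel rooms are smoking rooms, and that each bidder submits a linear bid and says whether such a room is acceptable. The graph still has linear edge weights, but one biclique is missing. We show that amortized insertion time $O(n^{1-\varepsilon})$ in this *veto model* would refute OVH (Theorem 1). The algorithm of [8] schedules unit jobs with symmetric earliness and tardiness penalties on a given set of time slots. It follows from our construction that asymmetric penalties are OVH-hard (Corollary 1).

Our main result is a dichotomy (Theorem 3). Fix a piecewise polynomial map $\phi:\mathbb R\to\mathbb R^D$ with rational coefficients and breakpoints, and let a bid $(b,a)$ offer $b+\langle a,\phi(q)\rangle$. If the image of $\phi$ lies in a line together with finitely many points, then $O(\sqrt n\log^2 n)$ insertion time is achievable. Otherwise, OVH rules out time $O(n^{1-\varepsilon})$. The table gives some examples; $[\cdot]$ denotes an indicator.

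| $\phi(q)$ | Form of a bid | Insertion time |
|---|---|---|
| $q$ | linear | $O(\sqrt n\log^2 n)$ [8] |
| $(\max(q,0),[q<0])$ | linear, with a flat offer below a fixed threshold | $O(\sqrt n\log^2 n)$ |
| $(q,[q<0])$ | linear, with a discount below a fixed threshold | $n^{1-o(1)}$ under OVH |
| $(\max(q,0),\max(-q,0))$ | two slopes meeting at a fixed point | $n^{1-o(1)}$ under OVH |
| $(q,q^2)$ | quadratic | $n^{1-o(1)}$ under OVH |

For items with two numerical attributes we obtain stronger evidence (Theorem 2). Insertion time $O(n^{1-\varepsilon})$ would give an exponential speedup for counting the satisfying assignments of Boolean formulas. Even deterministic time $n/\log^{\omega(1)}n$ would imply that NEXP has no polynomial-size formulas. Known techniques come close to these bounds: the geometric Hungarian search of Vaidya [16], with the data structures of Eppstein [10] and Chan [7], inserts a bid in $n\log^{O(1)}n$ time in both the two-attribute model and the veto model.

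The lower bounds exploit the phenomenon that [8] overcomes: one insertion can shift every bid by one position. With linear weights, the effect of a shift is described by a convolution. With vetoes, each small group of bids makes a choice that depends on the group of items it currently faces. A few insertions then evaluate a nonlinear function on many new pairs of groups.

The closest earlier lower bound is that of Bringmann, Staals, Węgrzycki, and van Wordragen [6]. They show that the asymmetric Earth Mover's Distance under translation is OVH-hard on the line, using vector gadgets that slide past one another. We also slide gadgets, but the sliding is driven by insertions, and the gadgets are different. The use of formulas to obtain barriers against shaving logarithms is due to Abboud, Hansen, Vassilevska Williams, and Williams [3]; see also [1].

Lower bounds for dynamic matching under edge updates appear in [2, 12]; for planar graphs, those of [2] reach exponent $1/2$. Rohatgi [15] proves hardness of static geometric matching in growing dimension. Angrick et al. [5] use convolutions for partial matchings on the line, and give lower bounds for bottleneck costs and for interval queries. We know of no earlier near-linear lower bound for maintaining the exact cost of a matching between planar point sets.

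The APSP and 3SUM hypotheses were recently refuted [4], and refutations of the Exponential Time Hypothesis have been announced (see [14]). We use none of these hypotheses, nor the Strong Exponential Time Hypothesis. Our form of OVH allows any polynomial dependence on the dimension, and to our knowledge it remains open. Theorems 1 and 2 are stated as reductions, so they hold regardless of its fate. We do not address whether $\sqrt n$ is optimal on the easy side of the dichotomy. Our algorithm maintains the allocation and its weight, but not prices.

**Organization.** Sect. 2 defines the problems. Sect. 3 develops a framework that turns a fast insertion algorithm into a fast algorithm for summing over all pairs of gadgets. Sect. 4 applies the framework to vetoes, and Sect. 5 applies it to two attributes. Sect. 6 proves the dichotomy.

## 2 Preliminaries

An *insertion data structure* is initialized with $n$ items and no bids. Each insertion adds one bid and returns a *verdict*. The verdict must be "yes" if the new bid is matched in every MWM of the current auction, and "no" if it is matched in none. Otherwise either answer is allowed. The data structure has *amortized cost* $T(n)\ge1$ if, for some constant $c$, initialization and any $m$ insertions take $O(n^c+mT(n))$ time.

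We use the word RAM, and algorithms are deterministic. Input numbers are rationals with a common denominator, and the numerators and the denominator are bounded by $n^{O(1)}$. The bound and the denominator are supplied at initialization. The exponent in this bound may affect constant factors in the running time, but not $c$.

In a *planar auction*, an item has a quality $q\in\mathbb Z^2$ and may be *flagged*. A bid has an integer intercept $b$ and a slope $a\in\mathbb Z^2$, and may be *vetoing*. There is no edge between a vetoing bid and a flagged item. Every other edge has weight $b+\langle a,q\rangle$. We consider two special cases:

- In the *veto model*, all second coordinates are zero, and we treat slopes and qualities as integers.
- In the *two-attribute model*, there are no flags or vetoes.

Let $U$ be a set of bids with intercept zero and let $V$ be a set of items, such that $(U,V)$ has a perfect matching. We define $\mu(U,V)$ as the maximum weight of a perfect matching. For a perfect matching $M$, let $\mathit{cost}(M)$ denote the sum of $\|a-q\|^2$ over its edges. Let $\|U\|^2$ (resp., $\|V\|^2$) denote the sum of the squared norms of the slopes (resp., qualities). Then

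$$2w(M)=\|U\|^2+\|V\|^2-\mathit{cost}(M).\tag{1}$$

If slopes and qualities are scalars and no edge is missing, then matching both sides in sorted order attains $\mu(U,V)$, by the rearrangement inequality [11, Theorem 368].

The *Orthogonal Vectors* problem asks, given $x_1,\dots,x_N,y_1,\dots,y_N\in\{0,1\}^d$, whether $\langle x_i,y_j\rangle=0$ for some $i$ and $j$. *OVH* asserts that it cannot be solved in $O(N^{2-\delta}d^{c})$ time for any constants $\delta,c>0$ (see [6, 17]).

## 3 Sliding-Window Framework

Throughout this section, $\mathcal D$ is an insertion data structure for one of the two models, and all bids and items belong to that model. We first show that verdicts reveal the optimal weight of a sliding window of bids.

**Lemma 1.** Let $V$ be a set of $n\ge2$ items, and let $z_1,\dots,z_m$ be bids with intercept zero, where $n\le m\le n^{O(1)}$. Suppose that every window $Z_s=\{z_s,\dots,z_{s+n-1}\}$ has a perfect matching to $V$. Then all values $\mu_s=\mu(Z_s,V)$ can be computed using one initialization of $\mathcal D$, $O(m\log n)$ insertions, and $O(n^3+m\log n)$ additional time.

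*Proof.* Double all slopes, so that every $\mu_s$ is even. Choose an even integer $K=n^{O(1)}$ such that every matching, with intercepts ignored, has weight of absolute value less than $K/2$. Let $r$ denote $\lceil\log_2K\rceil$ and let $H$ denote $(3r+2)K$. We write $z[b]$ for a new copy of $z$ with intercept $b$.

We compute $\mu_1$ by the Hungarian method, and insert $z_i[iH]$ for $1\le i\le n$. Then we run stages $s=1,\dots,m-n$. Stage $s$ determines $\mu_{s+1}-\mu_s$ by binary search, using at most $r$ comparisons with odd thresholds $\theta\in(-K,K)$. It ends by inserting $z_{s+n}[(s+n)H]$.

For comparison number $\rho$ of stage $s$, let $B$ denote $sH+3\rho K$. We insert $e=z_s[B]$ and then $f=z_{s+n}[B-\theta]$. We claim that the verdict on $f$ is "yes" if and only if $\mu_{s+1}-\mu_s>\theta$.

Call the $n-1$ bids $z_i[iH]$ with $s<i<s+n$ *senior*. All intercepts are positive, and they fall into three ranges:

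- Senior bids have intercept at least $B+2K$.
- The intercepts of $e$ and $f$ lie in $(B-K,B+K)$.
- All other bids have intercept at most $B-2K$.

Let $\sigma$ denote the sum of the senior intercepts, and let $\beta\ge K$ denote the smaller of the intercepts of $e$ and $f$. Consider a set of at most $n$ bids other than "the seniors and $e$" and "the seniors and $f$". If it contains all seniors, its total intercept is at most $\sigma+\beta-K$. If it omits a senior, its total intercept is at most
$$\sigma-(B+2K)+\beta+(B+K)=\sigma+\beta-K.$$
A matching of such a set therefore has weight less than $\sigma+\beta-K/2$.

The two remaining sets have perfect matchings, of maximum weights $\sigma+B+\mu_s$ and $\sigma+B-\theta+\mu_{s+1}$. Both exceed $\sigma+\beta-K/2$, and they differ because $\theta$ is odd. The claim follows. □

A *gadget family of size $g$* consists of bid sets $X_1,\dots,X_N$ with intercept zero and item sets $Y_1,\dots,Y_N$, each with $g$ elements. We require that, for some $h$, every $X_i$ has exactly $h$ vetoing bids and every $Y_j$ has at least $h$ unflagged items. Thus every $\mu(X_i,Y_j)$ is defined.

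**Lemma 2.** Suppose that $\mathcal D$ has amortized cost $T(n)$. Then there is a constant $\gamma>0$ with the following property. Given a gadget family in which $N\ge2$ is a power of two, $g\le N^\gamma$, and all coordinates are bounded by $N^{O(1)}$, the sum $\sum_{i,j}\mu(X_i,Y_j)$ can be computed in
$$O\!\left(N^2g^2\log N\cdot T(n)/n\right)$$
time, for some $n\ge N^\gamma$.

*Proof.* Let $c\ge3$ be such that initialization takes $O(n^c)$ time, and let $\gamma$ denote $1/(2c)$. Let $p$ be the least power of two that is at least $N^\gamma$, and let $n$ denote $pg$. Then $n^c=O(N)$ and $N=n^{O(1)}$. We divide the item sets into $N/p$ groups of $p$ sets, and describe the computation for the group $Y_1,\dots,Y_p$.

Let $R\ge1$ bound the absolute values of all coordinates, and let $L$ denote $5nR$. The item set $V$ is the union of the sets $Y_j$, $1\le j\le p$, where $Y_j$ is translated by $(jL,0)$. The bid sequence lists $X_1,\dots,X_{N+p-1}$ in order, where $X_{N+i}$ is a copy of $X_i$. The slopes of $X_i$ are translated by $(iL,0)$, and its vetoing bids are listed first.

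Every window of $n$ bids contains exactly $ph$ vetoing bids, and so has a perfect matching to $V$. Hence Lemma 1 applies.

For $0\le s<N$, consider the window formed by $X_{s+1},\dots,X_{s+p}$. Translating all of its slopes by $(-sL,0)$ changes the weight of every perfect matching by the same amount. By (1), the perfect matchings of maximum weight are those of minimum cost after this translation.

A perfect matching that pairs $X_{s+j}$ with $Y_j$ for every $j$ then has cost at most $8nR^2$. Any other perfect matching has an edge of cost at least $(L-2R)^2\ge9n^2R^2$. Therefore the value of the window is
$$\sum_{j=1}^p\Big(\mu(X_{s+j},Y_j)+g(s+j)jL^2+(s+j)L\,\xi(Y_j)+jL\,\xi(X_{s+j})\Big),$$
where $\xi$ denotes the sum of the first coordinates before translation.

We add these values over $0\le s<N$. For fixed $j$, the set $X_{s+j}$ runs through each of $X_1,\dots,X_N$ once. So the first terms add up to the required sum for this group, and the total of the other terms can be computed in $O(Ng)$ time.

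Each group takes $O(Ng\log N\cdot T(n))$ time, and there are $Ng/n$ groups. □

## 4 A Basic Lower Bound

We now show that one flagged item per gadget suffices to compare an inner product with a threshold. Let $x,y\in\{0,1\}^d$, and let $\theta$ be an integer with $0\le\theta\le d+1$.

The item set $Y(y)$ has one flagged item of quality $0$. It also has $d+1$ unflagged items, of qualities $q_0=-1$ and $q_k=2k+y_k$ for $1\le k\le d$.

The bid set $X_\theta(x)$ consists of bids $u_{-1},u_0,\dots,u_d$. Their slopes are
$$a_{-1}=-\theta-\sum_{k=1}^d2kx_k,\qquad a_k=x_1+\dots+x_k\quad(0\le k\le d).$$
All bids except $u_{-1}$ and $u_d$ are vetoing.

**Lemma 3.** The difference $\mu(X_{\theta+1}(x),Y(y))-\mu(X_\theta(x),Y(y))$ is $1$ if $\langle x,y\rangle\le\theta$, and is $0$ otherwise.

*Proof.* The flagged item is assigned to $u_{-1}$ or to $u_d$, and contributes zero. The sequences $a_k$ and $q_k$ are nondecreasing, so the other bids are best matched in order.

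In the first case, the weight is $W=\sum_{k=1}^da_kq_k$, which does not depend on $\theta$. In the second case, it is
$$-a_{-1}+\sum_{k=1}^d(a_k-x_k)q_k=W+\theta-\langle x,y\rangle.$$
Hence $\mu(X_\theta(x),Y(y))=W+\max(0,\theta-\langle x,y\rangle)$. □

**Theorem 1.** Suppose that the veto model has an insertion data structure with amortized cost $O(n^{1-\varepsilon})$, where $0<\varepsilon\le1$. Then there is a $\delta>0$ such that, given two lists of $N$ vectors in $\{0,1\}^d$ and an integer $0\le\theta\le d$, the pairs with inner product at most $\theta$ can be counted in $O(N^{2-\delta}d^2)$ time. In particular, OVH is false.

*Proof.* Pad both lists with zero vectors so that $N$ is a power of two. This adds a known number to the count. Let $\gamma$ be as in Lemma 2. If $d+2>N^\gamma$, then exhaustive search takes $O(N^2d)=O(N^{2-\gamma}d^2)$ time.

Otherwise, the sets above form a gadget family with $g=d+2$, $h=d$, and coordinates $O(d^2)$. We apply Lemma 2 with thresholds $\theta+1$ and $\theta$, and subtract. By Lemma 3, the result is the required count. The time is $O(N^{2-\gamma\varepsilon}d^2\log N)$. □

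**Corollary 1.** Consider one machine with a common due date and a given list of $n$ available integer time slots. Unit jobs arrive one at a time, each with a profit, an earliness penalty rate, and a tardiness penalty rate, all positive integers. Jobs may be rejected, and the objective is the total profit less the total penalty of the scheduled jobs. Under OVH, the verdicts on arriving jobs cannot be computed with amortized cost $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* The auctions built in the proof of Theorem 1 have positive slopes and intercepts, and items with the same flag have distinct qualities. Let $Q$ exceed all qualities, and let $G$ exceed all values $b+aq$.

An unflagged (resp., flagged) item of quality $q$ becomes the slot that is early (resp., tardy) by $Q-q$. A bid $(b,a)$ becomes a job with profit $b+aQ$ and earliness rate $a$. Its tardiness rate is $a+G$ if the bid is vetoing, and $a$ otherwise. Existing edges keep their weights. Missing edges receive negative weights, so no MWM uses them. □

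## 5 A Lower Bound for Two Attributes

With two numerical attributes, a gadget can evaluate an arbitrary formula. A *formula* has binary AND and OR gates and literals at its leaves, and $|F|$ denotes the number of leaves of $F$.

**Theorem 2.** Suppose that the two-attribute model has an insertion data structure with amortized cost $T(n)$.

1. If $T(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then there is a $\delta>0$ such that the satisfying assignments of any formula with $\nu$ variables and at most $2^{\delta\nu}$ leaves can be counted in $O(2^{(1-\delta)\nu})$ time.
2. If $T(n)=O(n/\log^kn)$ for every constant $k$, then NEXP does not have polynomial-size formulas.

We draw the formula as a series-parallel network in the grid (Lemma 4), and convert the drawing into a gadget (Lemma 5).

### 5.1 Layouts

A point of $\mathbb Z^2$ is *even* or *odd* according to the parity of its coordinate sum. We call its two coordinates its *column* and its *row*. A *layout* of even width $W$ and height $h$ is a set of even points in $[0,W]\times[0,h]$, called *sites*. It contains the *entry* $(0,0)$ and the *exit* $(W,0)$. The *successors* of a site $z$ are the sites among $z+(2,0)$ and $z+(1,\pm1)$. A *route* is a path of successors from the entry to the exit.

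**Lemma 4.** For any formula $F$, one can construct in polynomial time a layout of width $O(|F|^2)$ and height $O(|F|)$, with a distinct *switch* site for each leaf, such that the following conditions hold.

1. The entry is the only site in columns $0$ and $1$. The exit is the only site in columns $W-1$ and $W$.
2. The other sites within $\ell_\infty$-distance $2$ of a switch $z$ are exactly $z\pm(2,0)$, and these are not switches.
3. For any assignment of truth values to the leaves, $F$ is true if and only if some route avoids the switches of all false leaves.

*Proof.* We use induction on $F$. The layout of a leaf is $\{(0,0),(2,0),(4,0)\}$, with switch $(2,0)$.

For $F_1\wedge F_2$, translate the second layout so that its entry coincides with the exit of the first. The two adjacent columns are empty, so every route passes through the shared site. The three conditions follow.

For $F_1\vee F_2$, extend the narrower layout with sites along row $0$, so that both have width $W$. Let $k$ be the least even integer that is at least $3$ more than the height of the first layout. Translate the first layout by $(k+2,0)$ and the second by $(k+2,k)$. Add the sites
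$$(2i,0)\quad(0\le2i\le k),\qquad(2+i,i)\quad(0\le i<k),$$
together with their mirror images under $(s,t)\mapsto(W+2k+4-s,t)$.

The new sites connect the new entry to both old entries, and both old exits to the new exit. They lie outside the columns of the old layouts, and the old layouts are at least $3$ rows apart. This gives conditions 1 and 2. By condition 1 for the old layouts, every route passes through an old entry and an old exit. Between them it stays within one old layout. This gives condition 3.

Each gate produces a height at most $4$ more than the sum of the old heights, and a width at most $O(|F|)$ more than the sum of the old widths. The size bounds follow. □

### 5.2 Formula Gadgets

Split the variables of $F$ into two halves, with assignments $x$ and $y$. Call each leaf an *$x$-leaf* or a *$y$-leaf* accordingly. We use the layout of $F\vee\bot$, where $\bot$ is an extra $x$-leaf that is always false. We identify a bid with its slope and an item with its quality.

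- $X(x)$ has a bid for each site $z$ other than the exit. The bid is at $z$, unless $z$ is the switch of a false $x$-leaf, in which case it is *displaced* to $z+(-1,1)$.
- $Y(y)$ has an item for each site $z$ other than the entry. The item is at $z-(1,0)$, unless $z$ is the switch of a false $y$-leaf, in which case it is *displaced* to $z+(0,1)$.

Both sets have the same size $g=O(|F|^3)$.

**Lemma 5.** The minimum cost of a perfect matching between $X(x)$ and $Y(y)$ is $g$ if $F(x,y)$ is true, and is $g+4$ otherwise.

*Proof.* Bids are even points and items are odd points. So each edge has cost $1$ or cost at least $5$. We first identify the edges of cost $1$.

The bid and the item of one site are always at distance $1$. An undisplaced bid of $z$ and an undisplaced item of $z'\ne z$ are at distance $1$ if and only if $z'$ is a successor of $z$.

A displaced point of a switch $z$ has no edge of cost $1$ to another site. Indeed, the points of any site $z'$ lie in $z'+\{-1,0\}\times\{0,1\}$. Such an edge would therefore lead to a site within $\ell_\infty$-distance $2$ of $z$, that is, to $z\pm(2,0)$. Both of those edges have cost $5$.

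Every route defines a perfect matching: the bid of each site on the route takes the item of the next site, and every other site is matched to itself. If $F(x,y)$ is true, some route avoids all false switches, and this matching has cost $g$. In any case there is a route whose only switch is that of $\bot$. Its matching has exactly one edge of cost $5$, and so has cost $g+4$.

Conversely, consider a perfect matching of cost $g$. The bid of the entry takes the item of a successor. Unless that successor is the exit, its bid must in turn take the item of a successor, and so on. We obtain a route on which no site is matched to itself. This route avoids all false switches, so $F(x,y)$ is true. □

*Proof of Theorem 2.* We may assume that $\nu$ is even. Let $N$ denote $2^{\nu/2}$. We construct all sets $X(x)$ and $Y(y)$ in $N|F|^{O(1)}$ time. By (1) and Lemma 5,
$$2\mu(X(x),Y(y))=\|X(x)\|^2+\|Y(y)\|^2-g-4+4\,[F(x,y)].$$
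So the sum computed in Lemma 2 determines the number of satisfying assignments. Provided that $g\le N^\gamma$, this sum takes $O(2^\nu\nu|F|^6\,T(n)/n)$ time, where $n\ge2^{\gamma\nu/2}$. Claim 1 follows by choosing $\delta$ small enough.

Under the assumption of claim 2, satisfiability of formulas with $\nu^k$ leaves can be decided in $O(2^\nu/\nu^k)$ time, for every constant $k$. Williams [18] shows that such deterministic algorithms imply that NEXP does not have polynomial-size formulas; see also [3]. □

**Corollary 2.** Consider two sets of $n$ points in $\mathbb Z^2$ with polynomially bounded coordinates, where an update replaces one point of the first set. Suppose that, after polynomial preprocessing, the exact minimum cost of a perfect matching under squared Euclidean distances can be maintained in amortized time $T(n)$. Then both claims of Theorem 2 hold.

*Proof.* By (1), such a data structure yields the values $\mu_s$ of Lemma 1 with one update per window. The rest of the argument is unchanged. □

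## 6 Classification of Bidding Languages

A *language* is a map $\phi:\mathbb R\to\mathbb R^D$ of the following kind. The real line is partitioned into finitely many intervals, called *pieces*, whose finite endpoints are rational; a piece may be a single point. On each piece, every coordinate of $\phi$ is a polynomial with rational coefficients. A bid with intercept $b$ and slope vector $a$ offers $b+\langle a,\phi(q)\rangle$ on an item of quality $q$.

We say that $\phi$ is *essentially linear* if its image is contained in the union of a line and a finite set. A piece is *moving* if $\phi$ is not constant on it.

**Theorem 3.** Let $\phi$ be a fixed language.

1. If $\phi$ is essentially linear, then an MWM and its weight can be maintained with $O(n\log^2n)$ initialization time and $O(\sqrt n\log^2n)$ worst-case time per insertion. The MWM can be listed in $O(n)$ time.
2. Otherwise, under OVH, no insertion data structure for $\phi$ has amortized cost $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.

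Claim 2 follows from Theorem 1 and Lemma 7 below. Claim 1 is proved in Sections 6.2 through 6.4.

### 6.1 Simulation of Vetoes

**Lemma 6.** If $\phi$ is not essentially linear, then there are rational numbers $t_0$ and $t_1$, each interior to a piece, such that $z=\phi(t_1)-\phi(t_0)$ is nonzero and neither $\phi'(t_0)$ nor $\phi'(t_1)$ is a multiple of $z$.

*Proof.* We consider two cases.

Case 1: the image of some piece $I$ is not contained in a line. Fix a point $p$. Suppose that $\phi(t)-p$ and $\phi'(t)$ were linearly dependent throughout the interior of $I$. Then $\phi(t)-p$ would have constant direction on some subinterval. Since $\phi$ is polynomial on $I$, the whole image of $I$ would lie in a line, a contradiction.

Hence some $2\times2$ minor of the pair $(\phi(t_1)-\phi(t_0),\phi'(t_1))$ is a nonzero polynomial in $(t_0,t_1)$. By symmetry, the same holds with $\phi'(t_0)$ in place of $\phi'(t_1)$. We choose a rational interior point of $I\times I$ at which neither polynomial vanishes.

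Case 2: the image of every piece lies in a line. The pieces that are not moving contribute finitely many points. So there are two moving pieces whose images lie in different lines $\Lambda_0$ and $\Lambda_1$. All but finitely many $t_i$ in the piece for $\Lambda_i$ satisfy $\phi'(t_i)\ne0$ and $\phi(t_i)\notin\Lambda_{1-i}$. For such $t_0$ and $t_1$, the vector $z$ is parallel to neither line. □

**Lemma 7.** Suppose that $\phi$ is not essentially linear and has an insertion data structure with amortized cost $T(n)$. Then the veto model has one with amortized cost $O(T(n))$.

*Proof.* Let $G$ be an integer that exceeds every possible value of $b+aq$. Give each item a type $i$, which is $1$ if it is flagged and $0$ otherwise. Give each bid a number $c$, which is $-G$ if it is vetoing and $0$ otherwise. The complete bipartite graph with integer weights $b+aq+ci$ has the same MWMs as the given auction. Let $R=n^{O(1)}$ be a positive integer that bounds $|a|$, $|q|$, and $|c|$.

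Take $t_0$, $t_1$, and $z$ from Lemma 6. Neither of the functionals $\langle\cdot,\phi'(t_i)\rangle$ vanishes identically on the rational vectors orthogonal to $z$. A vector space is not the union of two proper subspaces. So there is a rational vector $\alpha\perp z$ such that $\lambda_i=\langle\alpha,\phi'(t_i)\rangle$ is nonzero for both $i$. Let $\beta$ denote $z/\|z\|^2$. Let $\eta$ denote $1/(CnR^3)$, for a large integer constant $C$ depending on $\phi$.

We map an item $(q,i)$ to the quality $t=t_i+\eta q/\lambda_i$, which lies in the same piece as $t_i$. We map a bid $(b,a,c)$ to the bid whose offer on quality $t$ is
$$b+\big\langle a\alpha/\eta+c\beta,\ \phi(t)-\phi(t_0)\big\rangle.$$
These numbers have a common denominator and are polynomially bounded. Taylor expansion at $t_i$ gives
$$\langle\alpha,\phi(t)-\phi(t_0)\rangle=\eta q+O(\eta^2R^2),\qquad\langle\beta,\phi(t)-\phi(t_0)\rangle=i+O(\eta R).$$
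So the new weight of each edge is $b+aq+ci+O(\eta R^3)$.

For large $C$, the weight of every matching changes by less than $1/2$. Every MWM of the new auction is therefore an MWM of the old one, and a valid verdict for the new auction is valid for the old one. □

### 6.2 Exchange Moves

Now let $\phi$ be essentially linear. The image of a moving piece has infinitely many points on the line, so it lies entirely on the line. Only the other pieces can contribute points off the line. Thus claim 1 of Theorem 3 is a special case of the following result.

**Theorem 4.** Let $\kappa$ be a constant. Suppose that each item either is *rated*, with a rating $q$, or has one of the types $1,\dots,\kappa$. Suppose that a bid $u$ offers $b+aq$ on a rated item, and an arbitrary amount $c_i(u)$ on each item of type $i$. Then an MWM and its weight can be maintained within the bounds of claim 1 of Theorem 3.

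There may be any number of items of each type. As in [8], we count arithmetic operations and comparisons. For polynomially bounded inputs, exact integer convolution gives the same bounds on the word RAM.

Following [8], we start with $n$ dummy bids that offer zero on everything. We maintain a matching $M$ that has maximum weight among those covering all items. Deleting its dummy bids gives an MWM.

When a bid $u_0$ arrives, some new optimum differs from $M$ by at most one alternating path, which starts at $u_0$. This is because any component of the symmetric difference that avoids $u_0$ can be flipped in either matching, and so has zero gain. Unmatched bids may therefore be discarded.

Let $S$ denote the set of bids that hold rated items. We order bids by slope, breaking ties in a fixed way, and we match $S$ to the rated items in sorted order. For a set $S'$ with $|S'|=|S|$, let $W(S')$ denote the weight of its sorted matching to the rated items. For $u\notin S$ and $u'\in S$, we define
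$$\Delta(u,u')=W(S+u-u')-W(S).$$

Let $T_i$ denote the set of bids that hold items of type $i$. We add a class $0$ with $T_0=\{u_0\}$, and a class $\kappa+1$ that represents rejection. We set $c_0=c_{\kappa+1}=0$.

Consider the directed graph whose nodes are the rated items and the classes $0,\dots,\kappa+1$. Each of the $n+1$ bids sits at one node, and contributes an arc from that node to every other node except $0$. The *gain* of the arc is the resulting change in the offer of the bid.

Moving the bids along a simple cycle, or along a simple path from $0$ to $\kappa+1$, gives a matching that covers all items. Since $M$ is optimal, no cycle has positive gain. The alternating path above gives a walk from $0$ to $\kappa+1$, from which cycles can be removed. Hence a simple path of maximum gain from $0$ to $\kappa+1$ yields a new optimum.

A *move* is a walk between two different classes whose interior nodes are rated items. The maximum gain of a move from $i$ to $j$ is
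$$G_{ij}=\max\Big\{\max_{u\in T_i}\big(c_j(u)-c_i(u)\big),\ \max_{u\in T_i,\,u'\in S}\big(c_j(u')-c_i(u)+\Delta(u,u')\big)\Big\},\tag{2}$$
where $0\le i\le\kappa$, $1\le j\le\kappa+1$, and an empty maximum is $-\infty$.

To see this, note that some best move is a simple path. If it has more than one arc, let $u$ and $u'$ be its first and last bids. It assigns $S+u-u'$ to the rated items, so its gain is at most the corresponding term in (2). Conversely, that term is attained by a simple path, the *shift*, in which $u$ takes its place in sorted order and the bids of $S$ between $u$ and $u'$ move one position toward $u'$.

**Lemma 8.** Choose distinct classes $0=i_0,i_1,\dots,i_r=\kappa+1$ that maximize $\sum_sG_{i_{s-1}i_s}$, with $r$ as small as possible. For each $s$, take an arc or a shift that attains $G_{i_{s-1}i_s}$. Then the concatenation of these moves is a simple path of maximum gain.

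*Proof.* A simple path of maximum gain splits into moves through distinct classes. So the concatenation is a walk of maximum gain. Suppose that it visits a rated item twice. The two visits belong to different moves, and the closed walk between them has nonpositive gain. Deleting that closed walk leaves fewer moves through distinct classes, with no smaller gain. This contradicts the choice of $r$. □

Given the values $G_{ij}$ and their maximizers, we can thus find in constant time the increase in weight, the discarded bid, and the $O(1)$ bids that change class. At most $\kappa+1$ bids enter $S$, and equally many leave. Matching the new set $S$ in sorted order preserves optimality.

### 6.3 Block Data Structure

It remains to evaluate (2). In [8] the entering bid is given, and only the leaving bid has to be found. Here we must optimize over both at once.

Let $u_1,\dots,u_{n+1}$ be all current bids in sorted order, with slopes $a_k$ and intercepts $b_k$. Let $f_k$ denote $|S\cap\{u_1,\dots,u_k\}|$. Let $q_1\le\dots\le q_{|S|}$ be the ratings. We extend them to all integer indices by repeating the first and last values, or by zeros if there are no rated items. For any integer $t$, define
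$$P_t(x)=\sum_{k<x}(a_{k+1}-a_k)\,q_{f_k+t}.\tag{3}$$
For $t<t'$, the function $P_{t'}-P_t$ is nondecreasing in $x$.

**Lemma 9.** If $u_x\notin S$ and $u_y\in S$, then
$$\Delta(u_x,u_y)=b_x-b_y+\min_{e\in\{0,1\}}\big(P_e(x)-P_e(y)\big).$$
The minimum is attained at $e=1$ if $x<y$, and at $e=0$ if $x>y$.

*Proof.* Let $Q(r)$ denote $q_1+\dots+q_r$. Summation by parts gives
$$W(S)=\sum_{u_k\in S}b_k+a_{n+1}Q(|S|)-\sum_{k\le n}(a_{k+1}-a_k)\,Q(f_k).$$
If $x<y$, the exchange increases $f_k$ by one for $x\le k<y$. So the change is $b_x-b_y+P_1(x)-P_1(y)$. If $x>y$, it decreases $f_k$ by one for $y\le k<x$. So the change is $b_x-b_y+P_0(x)-P_0(y)$. In each case this is the smaller of the two expressions, since $P_1-P_0$ is nondecreasing. □

Let $\ell$ denote $\lceil\sqrt n\rceil$. A *block* is a contiguous sublist of $O(\ell)$ bids, each labeled with its class or with $S$. Its *offset* is the number of bids of $S$ that precede it. Within a block we number the bids from $1$, and define $f_k$ and $P_t$ locally by (3). If the block has offset $t$, then on this block the global function $P_e$ equals the local function $P_{t+e}$ plus a constant.

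Fix classes $i$ and $j$. Let $x$ range over the bids of the block that belong to $T_i$, and let $y$ range over those that belong to $S$. Let $h(x)$ denote $b_x-c_i(u_x)$, and let $h'(y)$ denote $c_j(u_y)-b_y$. The *table* of the block stores, for each $t$ in a given interval, the value of $P_t$ at the last bid and the following three values with their maximizers:
$$A_t=\max_x\big(h(x)+P_t(x)\big),\qquad B_t=\max_y\big(h'(y)-P_t(y)\big),$$
$$C_t=\max_{x,y}\Big(h(x)+h'(y)+\min_{e\in\{0,1\}}\big(P_{t+e}(x)-P_{t+e}(y)\big)\Big).$$
The computation of $A_t$ and $B_t$ below follows the monotonicity and convolution argument of [8, Theorem 1]. The new point is that $C_t$ can be read off from these values at all offsets but one.

**Lemma 10.** The table of a block for an interval of $O(\ell)$ offsets can be computed in $O(\ell\log^2\ell)$ time.

*Proof.* We extend the interval by one offset, and ignore maxima over empty sets. Let $x_t$ be the largest maximizer for $A_t$, and let $y_t$ be the smallest maximizer for $B_t$. Since $P_{t'}-P_t$ is nondecreasing for $t<t'$, the sequence $x_t$ is nondecreasing and the sequence $y_t$ is nonincreasing.

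To compute the sequence $x_t$, we scan the candidates for the median offset, split the candidate range at the maximizer, and recurse on both halves. A scan needs only differences of $P_t$ within its range, so it takes time linear in that range. The total is $O(\ell\log\ell)$. The sequence $y_t$ is found in the same way.

Next we evaluate $P_t(x_t)$. Split the range $1\le k<x_t$ into dyadic intervals according to the binary expansion of $x_t-1$. Whether a given interval $E$ of length $2^r$ is used depends on whether $\lfloor(x_t-1)/2^r\rfloor$ takes one particular value. Since $x_t$ is monotone, the offsets that use $E$ are consecutive; let $s_E$ denote their number. Different intervals of length $2^r$ are used by disjoint sets of offsets.

On $E$, the counts $f_k$ take at most $|E|$ consecutive values. After grouping the terms with equal $f_k$, the sums
$$\sum_{k\in E}(a_{k+1}-a_k)\,q_{f_k+t}$$
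for all $s_E$ offsets are given by one convolution of length $O(|E|+s_E)$. This takes $O(\ell\log\ell)$ time for each $r$, and $O(\ell\log^2\ell)$ time in total. The same method evaluates $P_t$ at $y_t$ and at the last bid.

Finally, we compute $C_t$. By definition,
$$C_t\le\min(A_t+B_t,\ A_{t+1}+B_{t+1}).$$
If $x_t>y_t$, then for the pair $(x_t,y_t)$ the inner minimum is attained at $e=0$. This pair has value $A_t+B_t$, and so is optimal. Similarly, if $x_{t+1}<y_{t+1}$, then the pair $(x_{t+1},y_{t+1})$ has value $A_{t+1}+B_{t+1}$, and so is optimal.

We never have $x_t=y_t$, because $T_i$ and $S$ are disjoint. So the remaining case is that $x_t<y_t$ and $x_{t+1}>y_{t+1}$. Since $x_t-y_t$ is nondecreasing, this happens for at most one $t$. For that offset, we compute $C_t$ by two linear scans, one for the pairs with $x<y$ and one for the pairs with $x>y$. □

### 6.4 Implementation and Time Complexity

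*Proof of Theorem 4.* We partition the sorted list of matched bids into blocks, each with at least $\ell$ and fewer than $2\ell$ bids. There are at most $\ell$ blocks.

To *build* a block, we apply Lemma 10 for every pair of classes and all offsets within $(\kappa+2)(\ell+1)$ of its current offset. We also store its number of bids in $S$ and, for every pair of classes, its best single arc in (2). Initialization sorts the ratings, assigns the dummy bids arbitrarily, and builds all blocks. This takes $O(n\log^2n)$ time.

To insert $u_0$, we add it to the appropriate block with class $0$, and rebuild that block. One pass over the blocks then gives their offsets and the global values of $P_0$ and $P_1$ at their first bids. The pass uses two table entries per block, and the terms of (3) that join consecutive blocks.

For each pair of classes, we evaluate the second maximum in (2) using Lemma 9:

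- The best pair within a block of offset $t$ has value $C_t$.
- If the block of $u_x$ precedes that of $u_y$, the value is $(h+P_1)(x)+(h'-P_1)(y)$, with $P_1$ global. We maximize it by a running maximum over the blocks, using their entries $A_{t+1}$ and $B_{t+1}$.
- If the block of $u_x$ follows that of $u_y$, we proceed symmetrically, using $P_0$, $A_t$, and $B_t$.

The first maximum in (2) is read from the stored arcs. So all values $G_{ij}$ are found in $O(\ell)$ time.

We now apply Lemma 8, relabel $O(1)$ bids, and remove the discarded bid. At most one merge of adjacent blocks and two splits restore the block sizes. We rebuild all modified blocks, and also the block that was built least recently.

The last step ensures that every block is rebuilt within $\ell$ insertions. An insertion changes the offset of an unmodified block by at most $\kappa+1$. Hence every table entry that we access is available.

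An insertion builds $O(1)$ blocks, and so takes $O(\ell\log^2\ell)=O(\sqrt n\log^2n)$ time. The matching is listed by one scan of the labeled bids. □
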